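\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Coordinatewise growth estimates on optimal transport maps\\ via marginal tail bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine how fast each coordinate of the Brenier map can grow when the source density is comparable to a negative power of $1+|x|$ and the marginals of the target satisfy polynomial tail bounds with different exponents. A coordinate is not controlled by its own marginal: the heavier marginals raise its worst-case exponent by an explicit amount, and a loss already occurs for products of power laws. We also prove an anisotropic version, with optimal exponents, of the estimates of \cite{CFS, Fat} for polynomial densities, and we find the optimal asymptotic slope of a subgaussian coordinate when the source is Gaussian and the other coordinates have polynomial tails.
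\end{abstract}

\section{Introduction}

This work concerns the behaviour at infinity of the individual coordinates of the Brenier map $T=(T_1,\dots,T_d)$ sending a probability measure $\mu$ on $\R^d$ onto another one, $\nu$. Bounds on the growth of $|T(x)|$ serve as a substitute for Caffarelli's contraction theorem \cite{Caf} when its convexity assumptions fail, and as a first step towards Lipschitz estimates \cite{CF, CFS, AF}. Colombo and Fathi \cite{CF} derived such bounds from the monotonicity of $T$ and a concentration inequality for $\nu$ (see \cite{MNW} for other costs). Carlier, Figalli and Santambrogio \cite{CFS} treated polynomially decaying densities with a maximum principle. Fathi \cite{Fat} then showed that monotonicity covers that case too. His general estimate says that, up to a constant factor, $|T(x)|$ is at most a quantile of $|y|$ under $\nu$, at a level given by the $\mu$-mass of a ball near $x$.

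These estimates only see the heaviest direction of $\nu$. The same is true of the tail limits of \cite{dVS, RSSV}, in which all coordinates of the target are rescaled by a common factor. Direction-dependent bounds were obtained by Gozlan and Sylvestre \cite{GS}, under assumptions on the moduli of smoothness and convexity of the log-densities. Here we ask whether the principle of \cite{Fat} holds one coordinate at a time: \emph{does a tail bound on the $k$-th marginal of $\nu$ control the growth of $T_k$?}

It does not (Proposition \ref{prop_none}), and the purpose of this work is to quantify the failure exactly. Suppose that the density of $\mu$ is comparable to $(1+|x|)^{-d-\beta}$, and that $\nu(|y_k|\geq r)\leq Kr^{-\alpha_k}$ with $0<\alpha_1\leq\dots\leq\alpha_d$. The method of \cite{Fat} gives the exponent $\beta/\alpha_1$ for every coordinate, while the one-dimensional case suggests $\beta/\alpha_k$. We shall prove that
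$$|T_k(x)|\leq C(1+|x|)^{\beta\kappa_k},\qquad \kappa_k=\frac1{\alpha_1}\prod_{j<k}\frac{\alpha_j+j}{\alpha_{j+1}+j},$$
and that a single target attains all $d$ exponents. More precisely, positive tail exponents $\alpha_k$ and positive growth exponents $g_k$ can occur together if and only if
$$\beta\leq\alpha_kg_k\leq\beta+\sum_j(g_j-g_k)_+\qquad\text{for all }k.$$
These are Theorems \ref{thm_poly} and \ref{thm_char}. Theorem \ref{thm_gauss} gives the analogous optimal bound for a Gaussian source, when one marginal is subgaussian and the others have polynomial tails. Theorem \ref{thm_density} gives the optimal exponents for a polynomial source when the target density is at most $C(1+\sum|y_k|^{p_k})^{-d}$ with $p_k>1$. When the $p_k$ are equal, it reduces to \cite[Theorem 4.4]{Fat}.

The loss is not confined to specially built targets. Theorem \ref{thm_product} computes the exact order of growth along the axes for a polynomial source and a product of two-sided power laws. For instance, let $\mu$ be the Cauchy distribution on $\R^2$, so that $\beta=1$, and let $(\alpha_1,\alpha_2)=(1,2)$. The known exponent for $T_2$ is $1$, and the one-dimensional guess is $1/2$. The optimal exponent is $2/3$, and the product of two Student distributions with one and two degrees of freedom gives $T_2(0,t)\asymp t^{3/5}$.

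The upper bounds on $T$ follow the scheme of \cite{CF, Fat}, with balls replaced by sets that are thin in the directions where $T$ is larger. We then treat the coordinates in turn, from the heaviest to the lightest. For optimality, we build convex functions whose partial derivatives are large only on such thin sets.

Throughout, $c$ and $C$ are positive constants whose values may vary. They may depend on the dimension and on the data of the statement, but never on the point or the scale. We write $f\asymp g$ for $cg\leq f\leq Cg$, and we identify absolutely continuous measures with their densities.

\section{The general setup}

We shall use both halves of the theorem of Brenier and McCann \cite{Bre, McC}.

\begin{thm}
Let $\mu,\nu$ be probability measures on $\R^d$, with $\mu$ absolutely continuous. Then some convex function $\varphi$ has a gradient $T=\nabla\varphi$ that pushes $\mu$ forward to $\nu$, and any two such gradients agree $\mu$-almost everywhere.
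\end{thm}

In particular, the gradient of a smooth convex function is the Brenier map from $\mu$ onto its image measure. All our extremal examples are obtained in this way. In general, $\varphi$ is finite on every open cube on which $\mu$ has a positive density, and statements on $T(x)$ refer to points at which $\varphi$ is differentiable.

We write $Q(x,\lambda)=x+(-\lambda,\lambda)^d$. For $I\subset\{1,\dots,d\}$, we denote by $\R^I$ the span of $(e_i)_{i\in I}$, and by $y_I$ and $T_I$ the projections of $y$ and $T$ onto it. When $I$ contains all the indices, the next lemma is essentially the argument of \cite{CF}, see \cite[Lemma 2.1]{Fat}.

\begin{lem}\label{lem_key}
Let $\lambda>0$ and $0<\eps<1/3$. Assume that $\varphi$ is finite on $Q(x,2\lambda)$, and that on this cube $|T_j|\leq m_j$ for all $j\notin I$, where $m_j>0$. Assume that $m=|T_I(x)|>0$, and set $u=T_I(x)/m$. Let $D$ be the set of points $x+v+w$ with $v\in\R^I$, $w\in\R^{I^c}$ and
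$$|v-\lambda u|\leq\eps\lambda,\qquad |w_j|\leq\frac{\eps\lambda}{2d}\min\left(1,\frac m{m_j}\right)\quad\forall j\notin I.$$
Then $D\subset Q(x,2\lambda)$, and $|T_I|\geq(1-3\eps)m$ on $D$.
\end{lem}

\begin{proof}
The inclusion is clear. Let $z=x+v+w\in D$. We have $\langle T(x),v\rangle\geq(1-\eps)\lambda m$ and
$$|\langle T(z)-T(x),w\rangle|\leq\sum_{j\notin I}2m_j|w_j|\leq\eps\lambda m.$$
By monotonicity,
$$0\leq\langle T(z)-T(x),v+w\rangle\leq(1+\eps)\lambda|T_I(z)|-(1-2\eps)\lambda m.$$
It remains to note that $(1-2\eps)/(1+\eps)\geq1-3\eps$.
\end{proof}

Comparing masses turns this into a coordinatewise form of \cite[Theorem 2.3]{Fat}.

\begin{thm}\label{thm_abstract}
In the setting of Lemma \ref{lem_key}, assume that $\mu\geq\rho\lambda^{-d}$ on $Q(x,2\lambda)$. Then
$$\nu\big(|y_I|\geq(1-3\eps)m,\ \ |y_j|\leq m_j\ \ \forall j\notin I\big)\geq c_d\,\eps^d\rho\prod_{j\notin I}\min\left(1,\frac m{m_j}\right),$$
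where $c_d>0$ only depends on $d$.
\end{thm}

\begin{proof}
Since $T$ pushes $\mu$ forward to $\nu$, Lemma \ref{lem_key} shows that the left-hand side is at least $\mu(D)$. The volume of $D$ is at least $c_d(\eps\lambda)^d\prod_{j\notin I}\min(1,m/m_j)$.
\end{proof}

Unless stated otherwise, we shall take $\eps=1/6$. The product on the right-hand side is the way in which the larger coordinates of $T$ affect the smaller ones.

\section{Preliminary estimates}

\subsection{The exponents}

Iterating Theorem \ref{thm_abstract} leads to triangular linear systems, which we solve here.

\begin{defn}\label{def_exp}
For $0<\alpha_1\leq\dots\leq\alpha_d$, we set
$$\kappa_k=\frac1{\alpha_1}\prod_{j<k}\frac{\alpha_j+j}{\alpha_{j+1}+j},\qquad A_k=\prod_{j\leq k}\frac{\alpha_j+j}{\alpha_j+j-1}.$$
For $\beta>0$ and $1<p_1\leq\dots\leq p_d$, we set $b_k=d-\sum_{j>k}1/p_j>0$ for $0\leq k\leq d$, and
$$\delta_k=\frac\beta{p_1b_0}\prod_{j<k}\frac{p_jb_j+j}{p_{j+1}b_j+j}.$$
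All products start at $j=1$.
\end{defn}

\begin{lem}\label{lem_exp}
The sequences $(\kappa_k)$ and $(\delta_k)$ are non-increasing, and $(p_k\delta_k)$ is non-decreasing. Moreover,
\begin{equation}\label{eq_kappa}
\alpha_k\kappa_k=1+\sum_{j<k}(\kappa_j-\kappa_k),\qquad A_k=1+\sum_{j\leq k}\kappa_j,
\end{equation}
\begin{equation}\label{eq_delta}
p_kb_{k-1}\delta_k=\beta+\sum_{j<k}(2\delta_j-\delta_k).
\end{equation}
\end{lem}

\begin{proof}
The monotonicity statements follow by taking ratios of consecutive terms. From the definitions and the identity $p_kb_k=p_kb_{k-1}+1$, we get
\begin{align*}
(\alpha_{k+1}+k)\kappa_{k+1}&=(\alpha_k+k-1)\kappa_k+\kappa_k,\\
(p_{k+1}b_k+k)\delta_{k+1}&=(p_kb_{k-1}+k-1)\delta_k+2\delta_k.
\end{align*}
Summing these relations gives the first identity in \eqref{eq_kappa}, and \eqref{eq_delta}. The second identity in \eqref{eq_kappa} follows from the first, since $A_k=(\alpha_k+k)\kappa_k$.
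\end{proof}

\subsection{Convex functions with thin cells}

We now describe the building block of our examples. Fix $R\geq8$ and slopes $m_1\geq\dots\geq m_d\geq1$. For $x\in\R^d$, write
$$z=x-Re_1,\qquad s_j=m_jz_j,\qquad\|s\|=\max_j|s_j|.$$
The model is the convex function $s_1+\|s\|$. It vanishes near the origin, and for $k\geq2$ its $k$-th derivative is $\pm m_k$ on the cell $\{|s_k|=\|s\|\}$ and zero elsewhere. This cell has relative width $m_k/m_j$ in each direction $j<k$, as does the set $D$ of Lemma \ref{lem_key}.

To obtain targets with densities, we smooth and perturb this function. We use the standard regularized maximum of $2d$ variables (see \cite[Chapter I, Section 5]{Dem}),
$$\mathcal M(t)=\mathbb E\max_i(t_i+\xi_i),$$
where the $\xi_i$ are independent and have a common smooth even density supported in $[-1/2,1/2]$. The function $\mathcal M$ is smooth, convex and symmetric. Its derivative $\partial_i\mathcal M(t)$ is the probability that the index $i$ attains the maximum. Hence these derivatives are nonnegative, their sum is one, and $\partial_i\mathcal M(t)=0$ if $t_i<\max_jt_j-1$.

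Let $\eta_1,\dots,\eta_d$ be smooth convex functions of $z$, even in each variable, with $0\leq\eta_k\leq\|s\|/2$. Set $P_k^\pm=\pm s_k+\eta_k$, with the single exception $P_1^-=-s_1$, and define
$$h=s_1+\mathcal M(P_1^+,P_1^-,\dots,P_d^+,P_d^-).$$
We call $h$ the \emph{block} with parameters $R$, $(m_k)$ and $(\eta_k)$. Let $\pi_k^\pm(x)$ be the corresponding partial derivatives of $\mathcal M$. We put $\pi_1=\pi_1^+$, and $\pi_k=\pi_k^++\pi_k^-$ for $k\geq2$. Finally, let
$$S_1=\bigcup_{k=1}^d\{\pi_k>0\},\qquad S_k=\{\pi_k>0\}\quad\text{for }k\geq2.$$

\begin{lem}\label{lem_block}
The block $h$ is smooth and convex, and has the following properties.
\begin{enumerate}
\item Its derivatives satisfy
$$\nabla h=\sum_{(k,\pm)\neq(1,-)}\pi_k^\pm\,(m_1e_1\pm m_ke_k+\nabla\eta_k),\qquad\nabla^2h\geq\sum_k\pi_k\nabla^2\eta_k.$$
If all the $\eta_k$ vanish, then $|\partial_1h|\leq2m_1\mathbf 1_{S_1}$, and $|\partial_kh|\leq m_k\mathbf 1_{S_k}$ for $k\geq2$.

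\item If $\pi_k(x)>0$, then $|x|\geq R/4$ and
\begin{equation}\label{eq_thin}
m_j|z_j|\leq2m_k(1+|z_k|)\qquad\forall j.
\end{equation}
If $\pi_1(x)>0$, then $x_1\geq R-1$. Moreover $h=0$ on $B(0,R/4)$, and $h\geq0$.

\item For every $k$, we have $\partial_kh\geq0$ on $\{x_k\geq0\}$, and $\partial_kh(Re_1+4e_k)\geq m_k$.

\item For every $\beta>0$ and every $k$,
$$\int_{S_k}(1+|x|)^{-d-\beta}dx\leq C(d,\beta)\,R^{-\beta}\prod_{j<k}\frac{m_k}{m_j}.$$
\end{enumerate}
\end{lem}

\begin{proof}
Part 1, and with it the convexity of $h$, follows from the chain rule and the properties of $\mathcal M$.

For part 2, note that the largest of the $P_k^\pm$ is at least $\|s\|$, while $P_k^\pm\leq\pm s_k+\|s\|/2$. Therefore
\begin{equation}\label{eq_active}
\pi_k^\pm(x)>0\quad\Longrightarrow\quad\|s\|\leq2(1\pm s_k).
\end{equation}
As $m_k\geq1$, this gives \eqref{eq_thin}. If $\pi_1>0$, it also gives $s_1\geq-1$, so $x_1\geq R-1$. If $\pi_k>0$ with $k\geq2$, then \eqref{eq_thin} gives $R-|x_1|\leq2(1+|x_k|)$, so $|x|\geq(R-2)/3\geq R/4$. On the open ball $B(0,R/4)$ we thus have $\pi_1^-=1$ and $h=s_1+P_1^-=0$. A convex function that vanishes on an open set is nonnegative.

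We turn to part 3. For $k\geq2$, the function $h$ is convex and even in $x_k$, which gives the sign of $\partial_kh$. Convexity and $0\leq\eta_k\leq\|s\|/2$ imply $|\partial_1\eta_k|\leq m_1/2$, so $\partial_1h\geq0$ by part 1. At the point $Re_1+4e_k$ we have $s=4m_ke_k$, and \eqref{eq_active} forces $\pi_k^+=1$. Since $\partial_k\eta_k\geq0$ there, $\partial_kh\geq m_k$.

Finally, on $S_k$ we have $|x|\geq R/4$, hence $|x|\geq c(R+|z|)$. We first integrate over $z_1,\dots,z_{k-1}$, using \eqref{eq_thin}. With $z'=(z_k,\dots,z_d)$, the integral in part 4 is at most
$$C\prod_{j<k}\frac{m_k}{m_j}\int_{\R^{d-k+1}}(R+|z'|)^{k-1-d-\beta}dz'\leq CR^{-\beta}\prod_{j<k}\frac{m_k}{m_j}.$$
This proves part 4.
\end{proof}

We shall add up blocks $h_n$ with radii $R_n\to\infty$, and write $m_{n,k}$, $\pi_{n,k}$, $S_{n,k}$ for the associated objects. By part 2 such a sum is locally finite, hence smooth and convex. As a first application, one marginal alone gives no growth estimate.

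\begin{prop}\label{prop_none}
Let $d\geq2$, let $\mu$ have a positive density, and let $(G_n)_{n\geq3}$ be any sequence in $[1,\infty)$. There is a target $\nu$ with $\nu(|y_d|\geq r)\leq e^{-r^2}$ for all $r>0$, whose Brenier map is smooth and satisfies $T_d(2^ne_1+4e_d)\geq G_n$ for all $n$.
\end{prop}

\begin{proof}
Take $\varphi=\sum_{n\geq3}h_n$, with $R_n=2^n$, $\eta_k=0$ and $m_{n,2}=\dots=m_{n,d}=G_n$. By \eqref{eq_thin}, the set $S_{n,d}$ is contained in a set that decreases to a hyperplane as $m_{n,1}\to\infty$. We can therefore choose $m_{n,1}$ so that
$$\mu(S_{n,d})\leq2^{-n}\exp\big(-(G_3+\dots+G_n)^2\big).$$
If $|T_d(x)|\geq r>0$, the largest $n$ with $x\in S_{n,d}$ satisfies $G_3+\dots+G_n\geq r$. A union bound gives the tail estimate, and part 3 of Lemma \ref{lem_block} gives the lower bound on $T_d$.
\end{proof}

\section{Growth estimates on the coordinates of optimal transport maps}

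We begin with polynomial tail bounds, of the form
\begin{equation}\label{eq_tail}
\nu(|y_k|\geq r)\leq Kr^{-\alpha_k}\qquad\forall r>0.
\end{equation}
The source only enters through a local lower bound on its density.

\begin{thm}\label{thm_poly}
Assume that \eqref{eq_tail} holds for all $k$, with $0<\alpha_1\leq\dots\leq\alpha_d$. If $\mu\geq\rho\lambda^{-d}$ on a cube $Q(x_0,\lambda)$, with $\rho>0$, then for all $k$
$$|T_k|\leq C\rho^{-\kappa_k}\qquad\text{on }Q(x_0,\lambda/2),$$
where $C$ only depends on $d$, $K$ and the $\alpha_j$. In particular, if $\mu\geq c(1+|x|)^{-d-\beta}$ on $\R^d$ for some $\beta>0$, then
$$|T_k(x)|\leq C(1+|x|)^{\beta\kappa_k}.$$
\end{thm}

For $k=1$, this is the exponent given by \cite[Theorem 2.3]{Fat}. As soon as $\alpha_k>\alpha_1$, we have $1/\alpha_k<\kappa_k<1/\alpha_1$. Note that the vectors $e$ for which $\nu(|\langle y,e\rangle|\geq r)=O(r^{-\alpha})$ form a subspace, which decreases with $\alpha$. By choosing an orthonormal basis adapted to these subspaces, the theorem can be applied to tail bounds in arbitrary directions.

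\begin{proof}
Since $\mu$ is a probability measure, $\rho\leq1$. Let $Q_k=Q(x_0,\lambda-k\lambda/(2d))$. We prove by induction on $k$ that, with $I=\{k,\dots,d\}$,
$$|T_I|\leq C\rho^{-\kappa_k}\qquad\text{on }Q_k.$$
Let $x\in Q_k$, and write $m=|T_I(x)|=a\rho^{-\kappa_k}$. We may assume that $a\geq2$. We apply Theorem \ref{thm_abstract} at $x$, at the scale $\lambda/(4d)$. The relevant cube is contained in $Q_{k-1}$, so by induction we can take $m_j=C\rho^{-\kappa_j}$ for $j<k$ (there is nothing to check if $k=1$). Since $\kappa_j\geq\kappa_k$, we have $\min(1,m/m_j)\geq c\rho^{\kappa_j-\kappa_k}$. By \eqref{eq_kappa},
$$\nu(|y_I|\geq m/2)\geq c\rho^{1+\sum_{j<k}(\kappa_j-\kappa_k)}=c\rho^{\alpha_k\kappa_k}.$$
On the other hand, $m\geq2$ and $\alpha_j\geq\alpha_k$ for $j\in I$, so a union bound gives
$$\nu(|y_I|\geq m/2)\leq Cm^{-\alpha_k}=Ca^{-\alpha_k}\rho^{\alpha_k\kappa_k}.$$
Hence $a\leq C$, which completes the induction. For the last statement, take $x_0=x$, $\lambda=1+|x|$ and $\rho=c\lambda^{-\beta}$.
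\end{proof}

The next theorem describes all the positive exponents that can occur. By \eqref{eq_kappa}, the choice $g_k=\beta\kappa_k$ is admissible, so none of the exponents in Theorem \ref{thm_poly} can be lowered.

\begin{thm}\label{thm_char}
Assume that $\mu\asymp(1+|x|)^{-d-\beta}$ with $\beta>0$, and let $\alpha,g\in(0,\infty)^d$, not necessarily ordered. The following are equivalent.
\begin{enumerate}
\item There is a target $\nu$ such that, for all $k$ and all large $r$,
$$\nu(|y_k|\geq r)\asymp r^{-\alpha_k},\qquad\sup_{|x|\leq r}|T_k(x)|\asymp r^{g_k}.$$
\item For all $k$, we have $\beta\leq\alpha_kg_k\leq\beta+\sum_j(g_j-g_k)_+$.
\end{enumerate}
When they hold, $\nu$ can be chosen so that $T$ is a smooth diffeomorphism of $\R^d$.
\end{thm}

Here the tails of the marginals are prescribed up to constant factors. We make no claim about the worst coupling of exactly prescribed marginals.

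\begin{proof}
Assume 1, and let $R$ be large. The inequality $|T_k(x)|\geq CR^{g_k}$ can only hold for $|x|>R$. Hence $R^{-\alpha_kg_k}\leq CR^{-\beta}$, which gives the first inequality in 2. Next, choose $x$ with $|x|\leq R$ and $|T_k(x)|\geq cR^{g_k}$. Theorem \ref{thm_abstract} with $I=\{k\}$, $\lambda=R$, $\rho=cR^{-\beta}$ and $m_j=CR^{g_j}$ yields
$$R^{-\alpha_kg_k}\geq cR^{-\beta-\sum_j(g_j-g_k)_+},$$
which gives the second one.

Assume 2, and relabel the coordinates so that $g_1\geq\dots\geq g_d$. For $n\geq3$, let $h_n$ be the block with $R_n=2^n$, $m_{n,k}=R_n^{g_k}$ and $\eta_k=0$. Set
$$\varphi(x)=\sum_kf_k(x_k)+\sum_{n\geq3}h_n(x),\qquad f_k(t)=(1+t^2)^{(1+\beta/\alpha_k)/2}.$$
This function is smooth and superlinear, with positive definite Hessian, so $T=\nabla\varphi$ is a diffeomorphism of $\R^d$. Let $\nu$ be the image of $\mu$ under $T$.

Only the blocks with $R_n\leq4|x|$ contribute to $T(x)$. Since $\beta/\alpha_k\leq g_k$, it follows that $|T_k(x)|\leq C(1+|x|)^{g_k}$. By part 3 of Lemma \ref{lem_block}, $T_k(R_ne_1+4e_k)\geq R_n^{g_k}$. So $T_k$ has the required growth.

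Under $\mu$, the odd function $f_k'(x_k)$ has upper and lower tails of order $r^{-\alpha_k}$. As $T_k\geq f_k'(x_k)$ on $\{x_k\geq0\}$, the lower bound on the tail of $\nu$ follows. For the upper bound, part 4 of Lemma \ref{lem_block} and our assumption give
$$\mu(S_{n,k})\leq CR_n^{-\beta-\sum_{j<k}(g_j-g_k)}\leq Cm_{n,k}^{-\alpha_k}.$$
The slopes $m_{n,k}$ grow geometrically in $n$. So if $|\sum_n\partial_kh_n(x)|\geq r$, then $x\in S_{n,k}$ for some $n$ with $m_{n,k}\geq cr$. Therefore
\begin{equation}\label{eq_sum}
\mu\Big(\Big|\sum_n\partial_kh_n\Big|\geq r\Big)\leq C\sum_{n:\,m_{n,k}\geq cr}m_{n,k}^{-\alpha_k}\leq Cr^{-\alpha_k},
\end{equation}
and the upper bound on the tail follows.
\end{proof}

For a subgaussian coordinate, the loss appears in the constant instead of the exponent.

\begin{thm}\label{thm_gauss}
Let $d\geq2$, and let $\mu$ be the standard Gaussian measure. Assume that \eqref{eq_tail} holds for $k<d$, with $0<\alpha_1\leq\dots\leq\alpha_{d-1}$, and that $\nu(|y_d|\geq r)\leq Ke^{-r^2/(2\sigma^2)}$ for all $r>0$. Then
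$$\limsup_{|x|\to\infty}\frac{|T_d(x)|}{|x|}\leq\sigma\sqrt{A_{d-1}}=\sigma\prod_{j<d}\left(1+\frac1{\alpha_j+j-1}\right)^{1/2}.$$
For every choice of the $\alpha_j$ and of $\sigma>0$, equality holds for some target that satisfies these assumptions with some $K$.
\end{thm}

If the $\alpha_j$ are all equal to $\alpha$, the constant is $\sigma\sqrt{1+(d-1)/\alpha}$. In particular, the one-dimensional constant $\sigma$ is valid when the other coordinates have moments of all orders. If instead $\mu\geq c(1+|x|)^{-d-\beta}$, the proof gives the same upper bound with $\sqrt{2\beta\log|x|}$ in the denominator. This is a coordinatewise counterpart of \cite[Theorem 4.1]{Fat}.

\begin{proof}
Write $A=A_{d-1}$. We have $\mu\geq\rho$ on $Q(x,1)$, with $\log(1/\rho)=|x|^2/2+O(1+|x|)$. Theorem \ref{thm_poly} applies with $\alpha_d=\alpha_{d-1}$, and gives $|T_j|\leq C\rho^{-\kappa_j}$ on $Q(x,1/2)$ for $j<d$. If $m=|T_d(x)|\geq1$, Theorem \ref{thm_abstract} with $I=\{d\}$ and $\lambda=1/4$ yields
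$$K\exp\left(-\frac{(1-3\eps)^2m^2}{2\sigma^2}\right)\geq c\,\eps^d\rho^{1+\kappa_1+\dots+\kappa_{d-1}}=c\,\eps^d\rho^A.$$
Letting $|x|\to\infty$ and then $\eps\to0$ proves the upper bound.

For the example, let $R_n=n!$ and $L_n=(R_n-5)^2/2$. We take $\varphi=\sum_{n\geq n_0}h_n$, with $\eta_k=0$ and
$$m_{n,1}=R_ne^{\kappa_1L_n},\qquad m_{n,k}=e^{\kappa_kL_n}\quad(1<k<d),\qquad m_{n,d}=\sigma\sqrt A\,(R_n-R_{n-1}).$$
We choose $n_0\geq4$ so large that $m_{n,1}/R_n\geq m_{n,2}\geq\dots\geq m_{n,d}\geq1$ for $n\geq n_0$.

If $\pi_{n,k}(x)>0$ with $k\geq2$ and $|x|\leq R_n$, then \eqref{eq_thin} gives $|x_1-R_n|\leq3$. If $\pi_{n,1}(x)>0$, then $x_1\geq R_n-1$. Hence $|x|\geq R_n-3$ on every $S_{n,k}$. On that region $|x|^2/2-|x|\geq L_n+R_n-5$, so the Gaussian density is at most $Ce^{-L_n-R_n}e^{-|x|}$. Integrating with the help of \eqref{eq_thin}, we find
$$\mu(S_{n,k})\leq Ce^{-L_n-R_n}\prod_{j<k}\frac{m_{n,k}}{m_{n,j}}.$$
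The factor $e^{-R_n}$ absorbs all powers of $R_n$. By \eqref{eq_kappa}, we thus have
$$\mu(S_{n,k})\leq Cm_{n,k}^{-\alpha_k}\quad(k<d),\qquad\mu(S_{n,d})\leq Ce^{-AL_n}.$$
For $k<d$, the bound \eqref{eq_tail} follows as in \eqref{eq_sum}. For the last coordinate, note that
$$m_{n_0,d}+\dots+m_{n,d}\leq\sigma\sqrt A\,(R_n-5)=\sigma\sqrt{2AL_n}.$$
So if $|T_d(x)|\geq r>0$, then $x\in S_{n,d}$ for some $n$ with $AL_n\geq r^2/(2\sigma^2)$. Summing over those $n$ gives the subgaussian tail. Finally,
$$T_d(R_ne_1+4e_d)\geq m_{n,d}=\sigma\sqrt A\,(1-1/n)R_n,$$
so equality holds for this target.
\end{proof}

We next assume a pointwise bound on the target density, written in the form used in \cite{CFS, Fat}.

\begin{thm}\label{thm_density}
Let $\mu=V^{-d}$ and $\nu=W^{-d}$, with $V$ and $W$ continuous and positive. Assume that
\begin{equation}\label{eq_VW}
V(x)\leq C(1+|x|^q),\qquad W(y)\geq c\Big(1+\sum_k|y_k|^{p_k}\Big),
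\end{equation}
with $q>1$ and $1<p_1\leq\dots\leq p_d$. Let $\delta_k$ be as in Definition \ref{def_exp}, with $\beta=d(q-1)$. Then for all $k$
$$|T_k(x)|\leq C(1+|x|)^{\delta_k}.$$
Conversely, if $V\asymp1+|x|^q$, there is a target of this form, satisfying \eqref{eq_VW} for some $c>0$, such that $\sup_{|x|\leq r}|T_k(x)|\asymp r^{\delta_k}$ for all $k$ and all large $r$.
\end{thm}

If all the $p_k$ equal $p$, then $\delta_k=(q-1)/(p-1)$, and we recover \cite[Theorem 4.4]{Fat}, which itself extends \cite[Theorem 2.2]{CFS}. In general \eqref{eq_VW} implies \eqref{eq_tail} with $\alpha_k=p_kb_0$, and $\beta/\alpha_k<\delta_k<\beta\kappa_k$ whenever $p_k>p_1$. So, in contrast with the isotropic case, a density bound gives better exponents than the tail bounds it implies.

\begin{proof}
We prove by induction on $k$ that $|T_I(x)|\leq CR^{\delta_k}$, where $I=\{k,\dots,d\}$ and $R=1+|x|$. Write $m=|T_I(x)|=aR^{\delta_k}$, and assume that $a\geq2\sqrt d$. We apply Theorem \ref{thm_abstract} with $\lambda=R$, $\rho=cR^{-\beta}$ and $m_j=CR^{\delta_j}$ for $j<k$. Its right-hand side is at least $cR^{-\beta-\sum_{j<k}(\delta_j-\delta_k)}$.

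To bound the left-hand side, let $N(y_I)=\sum_{j\geq k}|y_j|^{p_j}$. By scaling, the set $\{N\leq t\}\subset\R^I$ has volume $Ct^{d-b_{k-1}}$, so
$$\int_{\{N\geq t\}}N^{-d}dy_I=Ct^{-b_{k-1}}.$$
If $|y_I|\geq m/2$, then $|y_j|\geq m/(2\sqrt d)\geq1$ for some $j\geq k$, and hence $N\geq cm^{p_k}$. The left-hand side is thus at most $Cm^{-p_kb_{k-1}}\prod_{j<k}m_j$. When we compare the two sides, the powers of $R$ cancel by \eqref{eq_delta}, and we get $a\leq C$.

We now build the example. For $R\geq8$, set
$$m_k=R^{\delta_k},\qquad t_k=m_k^{p_k},\qquad v_{kj}=\min\big(m_j,t_k^{1/p_j}\big),\qquad\ell_{kj}=R\min(1,m_k/m_j).$$
By Lemma \ref{lem_exp}, $m_k$ is non-increasing and $t_k$ is non-decreasing in $k$. So $v_{kj}=m_j$ for $j\leq k$, and $v_{kj}=t_k^{1/p_j}$ for $j\geq k$. Let $\omega$ be the even function with $\omega(0)=0$ and $\omega''(t)=c_0(1+t^2)^{-q/2}$. Since $q>1$, we can choose $c_0>0$ so that $|\omega'|\leq1/(2d)$. The functions
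$$\eta_k(z)=\sum_jv_{kj}\,\ell_{kj}\,\omega(z_j/\ell_{kj})$$
satisfy $0\leq\eta_k\leq\|s\|/2$, so they define a block $h$. By part 1 of Lemma \ref{lem_block},
\begin{equation}\label{eq_grad}
|\partial_jh|\leq3\sum_k\pi_k\,t_k^{1/p_j}.
\end{equation}
If $\pi_k(x)>0$, part 2 of that lemma gives $1+|z_j|/\ell_{kj}\leq C|x|/R$ for every $j$, so that $\omega''(z_j/\ell_{kj})\geq c(R/|x|)^q$. Moreover, by \eqref{eq_delta},
$$\prod_j\frac{v_{kj}}{\ell_{kj}}=R^{-d}\,t_k^{\,d-b_{k-1}}\prod_{j<k}\frac{m_j^2}{m_k}=R^{-d-\beta}t_k^d=R^{-qd}t_k^d.$$
Consequently,
\begin{equation}\label{eq_det}
(\det\nabla^2\eta_k)^{1/d}\geq c\,t_k|x|^{-q}\qquad\text{on }\{\pi_k>0\}.
\end{equation}

Let $h_n$ be this block for $R=2^n$, and let $t_{n,k}$ be the corresponding values of $t_k$. With $\gamma=(q-1)/(p_d-1)$, set
$$\varphi(x)=(1+|x|^2)^{(1+\gamma)/2}+\sum_{n\geq3}h_n(x),\qquad t(x)=(1+|x|)^{\gamma p_d}+\sum_{n,k}\pi_{n,k}(x)\,t_{n,k}.$$
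As before, $T=\nabla\varphi$ is a smooth diffeomorphism of $\R^d$. It sends $\mu$ onto $W^{-d}$, where $W$ is the continuous positive function given by
$$W(T(x))=V(x)\,(\det\nabla^2\varphi(x))^{1/d}.$$
The Hessian of the first term of $\varphi$ has eigenvalues of order $(1+|x|)^{\gamma-1}=(1+|x|)^{\gamma p_d-q}$. By Minkowski's inequality, $\det^{1/d}$ is superadditive on nonnegative symmetric matrices. Together with part 1 of Lemma \ref{lem_block} and \eqref{eq_det}, this gives
$$W(T(x))\geq c\,t(x).$$
On the other hand, \eqref{eq_grad} gives
$$|T_j(x)|\leq C(1+|x|)^\gamma+3\sum_{n,k}\pi_{n,k}(x)\,t_{n,k}^{1/p_j}.$$
The first term is at most $Ct(x)^{1/p_j}$. The terms with $t_{n,k}\leq t(x)$ are bounded by $d$ geometric series, and also add up to at most $Ct(x)^{1/p_j}$. Since $p_j>1$, the other terms add up to at most
$$3\,t(x)^{1/p_j-1}\sum_{n,k}\pi_{n,k}(x)\,t_{n,k}\leq3\,t(x)^{1/p_j}.$$
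Hence $1+\sum_j|T_j(x)|^{p_j}\leq Ct(x)\leq CW(T(x))$, which is \eqref{eq_VW}. Finally, $T_k(2^ne_1+4e_k)\geq2^{n\delta_k}$ by part 3 of Lemma \ref{lem_block}, and the matching upper bound is the first half of the theorem.
\end{proof}

Our last result concerns the potential, and so the growth of $T_k$ along the $k$-th axis. For this problem, products of power laws are extremal. Given $\beta>0$ and $0<\alpha_1\leq\dots\leq\alpha_d$, define $\theta_k>0$ by
$$\frac{\theta_k}{1+\theta_k}=\frac\beta{\alpha_1+\beta}\prod_{j<k}\frac{\alpha_j+\beta+j}{\alpha_{j+1}+\beta+j}.$$
Write $w_k$ for this quantity, and $u_k=1-w_k=1/(1+\theta_k)$. Lemma \ref{lem_exp}, applied to the numbers $\alpha_j+\beta$, shows that $(u_k)$ is non-decreasing and that
\begin{equation}\label{eq_w}
(\alpha_k+\beta+k-1)w_k=\beta+\sum_{j<k}w_j,\qquad\text{that is,}\qquad\alpha_kw_k=\beta u_k+\sum_{j<k}(u_k-u_j).
\end{equation}
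In particular, $\theta_k>\beta/\alpha_k$ whenever $\alpha_k>\alpha_1$.

\begin{thm}\label{thm_product}
Assume that $\mu\geq c(1+|x|)^{-d-\beta}$ and that \eqref{eq_tail} holds for all $k$, with $0<\alpha_1\leq\dots\leq\alpha_d$. Normalize the potential by $\varphi(0)=0$. Then
$$\varphi(x)\leq C\Big(1+\sum_k|x_k|^{1+\theta_k}\Big).$$
Assume moreover that $\mu\asymp(1+|x|)^{-d-\beta}$, and that $\nu=\nu_1\otimes\dots\otimes\nu_d$ with $\nu_k([r,\infty))\asymp\nu_k((-\infty,-r])\asymp r^{-\alpha_k}$ for $r\geq1$. Then we also have
$$\varphi(x)\geq c\sum_k|x_k|^{1+\theta_k}-C,$$
and $T_k(te_k)\asymp t^{\theta_k}$ for large $t$, where $T(te_k)$ stands for any subgradient of $\varphi$ at $te_k$.
\end{thm}

The proof compares the shape of a sublevel set of $\varphi$ with the size of the gradient around it, a familiar idea in the regularity theory of the Monge-Amp\`ere equation \cite{Fig}.

\begin{proof}
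We start with the upper bound. Let $H\geq1$ be larger than the maximum of $\varphi$ on the closed unit ball. Let $\tau\in(0,1]$ be the largest number such that, with $a_j=\tau H^{u_j}$,
$$\varphi(\pm a_je_j)\leq H\qquad\text{for all $j$ and both signs.}$$
We claim that $\tau\geq c$. If $\tau<1$, one of these inequalities is an equality. Up to a reflection, we may assume that $\varphi(a_ke_k)=H$, and then $a_k\geq1$. Let $\zeta$ be a subgradient of $\varphi$ at $a_ke_k$, so that $\zeta_k\geq H/a_k$. Let $E$ be the set of points $te_k+z$ with
$$2a_k\leq t\leq3a_k,\qquad z_k=0,\qquad|z_j|\leq\min(a_j,a_k)/d\quad\forall j,\qquad\langle\zeta,z\rangle\geq0.$$
Such a $z$ lies in the convex hull of the points $\pm a_je_j$, so $\varphi(z)\leq H$. We also have $\varphi(te_k+z)\geq H+(t-a_k)\zeta_k\geq2H$. By convexity in $t$, it follows that on $E$
$$T_k\geq\frac H{3a_k}=\frac{H^{w_k}}{3\tau}.$$
The condition $\langle\zeta,z\rangle\geq0$ keeps at least half of the volume, and $|x|\leq Ca_k$ on $E$. Therefore, by \eqref{eq_w},
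$$\mu(E)\geq c\,a_k^{-\beta}\prod_{j<k}\frac{a_j}{a_k}=c\,\tau^{-\beta}H^{-\alpha_kw_k}.$$
But \eqref{eq_tail} gives $\mu(E)\leq C\tau^{\alpha_k}H^{-\alpha_kw_k}$, which proves the claim. Since $H$ can be any large number, $\varphi(te_j)\leq C(1+|t|^{1+\theta_j})$ for all $t\in\R$. We conclude with $\varphi(x)\leq d^{-1}\sum_j\varphi(d\,x_je_j)$.

For the lower bound, let $\psi$ be the Legendre transform of $\varphi$. Its domain is convex and has full $\nu$-measure, and $\nu$ charges every set $\{\pm y_1\geq r,\dots,\pm y_d\geq r\}$. So $\psi$ is finite everywhere, and $\varphi$ is superlinear. We shall prove by induction on $k$ that
\begin{equation}\label{eq_psi}
\psi(re_k)\leq C(1+|r|^{1/w_k})\qquad\forall r\in\R.
\end{equation}
Since $\varphi(x)\geq\sup_r(rx_k-\psi(re_k))$, this implies
\begin{equation}\label{eq_phi}
\varphi(x)\geq c|x_k|^{1/u_k}-C\qquad\forall x\in\R^d,
\end{equation}
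and averaging over $k$ gives the desired bound.

It is enough to treat large positive $r$, negative values being similar. We may assume that $H:=\psi(re_k)\geq r$. By the two-sided tail estimates, there is $\Lambda>1$ such that $\nu_j$ gives mass at least $ct^{-\alpha_j}$ to both $[t,\Lambda t]$ and $[-\Lambda t,-t]$, for all $j$ and $t\geq1$. As $r$ is large, $\psi\leq H/2$ on $[-\Lambda,\Lambda]^d$. Let $\zeta$ now be a subgradient of $\psi$ at $re_k$, so that $\zeta_k\geq0$, and set
$$F=\big\{y:\ r\leq y_k\leq\Lambda r,\ \ 1\leq|y_j|\leq\Lambda\text{ and }\zeta_jy_j\geq0\text{ for }j\neq k\big\}.$$
By independence, $\nu(F)\geq cr^{-\alpha_k}$. Moreover $\psi\geq H$ on $F$.

Suppose that $y=T(x)\in F$. Then $x$ is a subgradient of $\psi$ at $y$, so
$$x_ky_k\geq\psi(y)-\psi(y-y_ke_k)\geq H/2,$$
and hence $x_k\geq H/(2\Lambda r)$. Since $\varphi(0)=0$ and $\varphi$ is superlinear,
$$\varphi(x)\leq\langle x,y\rangle\leq\Lambda rx_k+\Lambda\sum_j|x_j|\leq\Lambda rx_k+\frac12\varphi(x)+C.$$
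Thus $\varphi(x)\leq Crx_k$, and \eqref{eq_phi} for the indices $j<k$ gives $|x_j|\leq C(rx_k)^{u_j}$. Under $\mu$, the vector $(x_1,\dots,x_k)$ has density at most $C|x_k|^{-\beta-k}$. Consequently,
$$cr^{-\alpha_k}\leq\mu(T^{-1}(F))\leq C\int_{H/(2\Lambda r)}^\infty t^{-\beta-k}\prod_{j<k}(rt)^{u_j}dt\leq C\left(\frac rH\right)^{\beta+k-1}H^{\sum_{j<k}u_j},$$
where the integral converges because $u_j<1$. This reads
$$H^{\beta+\sum_{j<k}w_j}\leq Cr^{\alpha_k+\beta+k-1}.$$
By \eqref{eq_w}, we get $H^{w_k}\leq Cr$, which proves \eqref{eq_psi}.

Finally, for $t>0$, any subgradient $y$ of $\varphi$ at $te_k$ satisfies
$$\frac{\varphi(te_k)}t\leq y_k\leq\frac{\varphi(2te_k)-\varphi(te_k)}t.$$
The two bounds on $\varphi$ then give $y_k\asymp t^{\theta_k}$ for large $t$.
\end{proof}

\end{document}
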